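# Sample Complexity of Precision Matrix Estimation for Many Compositional Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** When $d$ compositional vectors are recorded on each sample, $d$ totals are lost. We ask how $d$ affects the sample size needed to estimate the precision matrix of the latent log-abundances. Suppose that each vector has $m$ components, and that each column of the precision matrix has at most $s$ nonzero entries and $\ell_1$-norm at most $M$. Once $m$ exceeds a constant multiple of $s$, the matrix is exactly identifiable, and its columns can be estimated accurately on average from a sample whose size is logarithmic in $d$. We show that there is a second threshold, at $m\asymp sM^2$. Above it, a logarithmic sample suffices for the whole matrix. Below it, every method needs a sample polynomial in $d$, whether to estimate the matrix in spectral norm or to test one prespecified edge. We also determine the exponent: if $m=sM^{2\gamma}$ with $0<\gamma<1$, $M\to\infty$ and $m=d^{o(1)}$, the required sample size is $d^{1-\gamma+o(1)}$. An iterative convex procedure attains it. In particular, identifiable, well-conditioned networks of bounded degree can require almost as many samples as variables.

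*Key words and phrases:* Compositional data analysis, graphical models, minimax lower bound, phase transition, sample complexity.

## 1. Introduction

A compositional vector records proportions and discards their total. A study may measure two such vectors per sample, as with bacteria and fungi. It may also measure a great many, as with strain proportions within each species or isoform proportions within each gene. The network of interest is the precision matrix $\Omega_0$ of the $p$ latent log-abundances. If these were observed and Gaussian, a well-conditioned $\Omega_0$ with $s$ nonzero entries per column could be estimated to fixed accuracy in spectral norm from $O(s^2\log p)$ samples (Sun and Zhang, 2013).

For one compositional vector, Kurtz et al. (2015) use a centered log-ratio approximation, and Fang et al. (2017) use penalized likelihood. The CARE estimator of Zhang, Wang and Lin (2025) attains the rates for fully observed data when the dimension is large enough. For $d$ vectors, Fang (2023) gives a likelihood method, and Zhang, Fang and Hu (2026) give the Amcoda estimator together with convergence rates. The latter authors show that $\Omega_0$ is within $O(M^2/p_d)$, entrywise, of a matrix determined by the data distribution. Here $p_d$ is the length of the shortest vector and $M$ bounds $\|\Omega_0\|_1$.

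This approximation bound does not involve $d$, which suggests that the number of vectors is harmless. The error bound for Amcoda, however, contains a term $M^2\sqrt p/p_d$, and is uninformative when $d\ge p_d$. It is therefore natural to ask whether many compositions carry a real statistical cost, or whether a better method would again need only $\log p$ samples. Sample sizes of order $p$ do arise in latent variable graphical models (Chandrasekaran, Parrilo and Willsky, 2012; Peng and Shen, 2026), but there one also estimates a free, dense, low-rank matrix. The present model has no such parameter.

In this paper, we show that the cost is real and find its exponent. The dependence of the sample size on $d$ is logarithmic when $p_d$ is a large multiple of $sM^2$. For $d$ vectors of equal length, it is polynomial when $p_d$ is a small multiple of $sM^2$, even if $\Omega_0$ is exactly identifiable. The reason is that an edge inside one composition can be concealed by smaller changes to several other compositions. These changes can be concealed in turn, until what remains is below the noise level.

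Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Methods

### 2.1 Preliminaries

For a matrix $A$, we write $\|A\|_1$ for the largest $\ell_1$-norm of a column, and $\|A\|_2$, $\|A\|_{\rm F}$, $\|A\|_{\max}$ for the spectral, Frobenius and entrywise norms. The coordinate vectors are $e_j$. For a vector $v$, the norm $\|v\|_{[s]}$ is the Euclidean norm of its $s$ largest entries in absolute value.

The log-basis vector $Y\in\mathbb R^p$ is divided into blocks $Y^{(1)},\dots,Y^{(d)}$ of lengths $p_1\ge\dots\ge p_d$. We write $m=p_d$. The data are $n$ independent copies of the concatenation $X$ of the compositions
$$X^{(i)}=\exp(Y^{(i)})/\{\mathbf 1_{p_i}^\top\exp(Y^{(i)})\},\qquad i=1,\dots,d.$$
Let $R=\mathrm{diag}(\mathbf 1_{p_1},\dots,\mathbf 1_{p_d})$, $Q=R(R^\top R)^{-1/2}$ and $G=I-QQ^\top$. Observing $X$ is equivalent to observing $G\log X=GY$. For every $v\in\mathbb R^p$,
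$$\|Q^\top v\|_2\le\|v\|_1/\sqrt m.\tag{2.1}$$

Fix $r>1$, and define
$$\mathcal C=\{\Omega=\Omega^\top:\ r^{-1}I\preceq\Omega\preceq rI,\ \|\Omega\|_1\le M\},$$
$$\mathcal U=\{\Omega\in\mathcal C:\text{ each column of }\Omega\text{ has at most }s\text{ nonzero entries}\}.$$
Thus $\mathcal U$ is the class $\mathcal U_{0,r}(s,M)$ of Zhang, Fang and Hu (2026). Constants $c$ and $C$, with or without subscripts, are positive and depend only on $r$.

Let $\Sigma_c=G\Omega_0^{-1}G$, let $\Omega_c$ be its Moore–Penrose inverse, and put
$$L(\Omega)=\Omega Q(Q^\top\Omega Q)^{-1}Q^\top\Omega .$$
Proposition 1 of Zhang, Fang and Hu (2026) states that, for positive definite $\Omega_0$,
$$\Omega_c=\Omega_0-L(\Omega_0),\qquad\Sigma_c\Omega_c=G.\tag{2.2}$$
Completing the square gives
$$y^\top\Omega_cy=\min_{z\in\mathbb R^d}(y+Qz)^\top\Omega_0(y+Qz).\tag{2.3}$$

We will estimate the correction $L(\Omega_0)$, so we need to know how errors in $\Omega$ pass into $L(\Omega)$. The suitable norms lie between an average and a maximum. Let $N=dm\le p$. For $v\in\mathbb R^p$ with ordered absolute entries $|v|_{(1)}\ge|v|_{(2)}\ge\cdots$, define
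$$\langle v\rangle_\alpha=\Big(\frac1N\sum_{j=1}^N|v|_{(j)}^{2/\alpha}\Big)^{\alpha/2}\quad(0<\alpha\le1),\qquad\langle v\rangle_0=\|v\|_\infty .$$
These norms are monotone in the absolute entries, and
$$\max\{N^{-\alpha/2}\|v\|_\infty,\ p^{-1/2}\|v\|_2\}\le\langle v\rangle_\alpha\le\|v\|_\infty.\tag{2.4}$$
For a $p\times p$ matrix $A$ and $i\in\{1,2\}$, let $\langle A\rangle_{i,\alpha}=\langle(\|Ae_j\|_i)_{j\le p}\rangle_\alpha$. The following inequality is proved in Supplementary Text S1.

**Proposition 1.** *Let $M\ge1$ and $0\le\alpha\le1$. For all $\Omega,\Omega'\in\mathcal C$,*
$$\langle L(\Omega')-L(\Omega)\rangle_{2,\alpha}\le\frac{3r^2M^{1-\alpha}}{\sqrt m}\,\langle\Omega'-\Omega\rangle_{1,\alpha}.$$

### 2.2 Iteratively corrected estimation

By (2.2), $\Sigma_c\{\Omega_0-L(\Omega_0)\}=G$. CARE and Amcoda solve an empirical version of this equation with $L(\Omega_0)$ omitted. We start in the same way and then update the omitted term.

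Choose $\alpha\in[0,1]$ and an integer $n_0\ge2$ with $n\ge2n_0$. Let $T=\lfloor\log_2(n/n_0)\rfloor$, and take disjoint batches of sizes $n_t=2^{t-1}n_0$ for $t=1,\dots,T$. Let $\widehat\Sigma_t$ be the unbiased sample covariance matrix of $G\log X$ in batch $t$. Set $L^{(0)}=0$ and $\lambda=40r\sqrt s$. For $t=1,\dots,T$, compute
$$\widetilde\omega_j^{(t)}\in\arg\min_{\omega\in\mathbb R^p}\Big\{\|\omega\|_1+\lambda\big\|\widehat\Sigma_t(\omega-L^{(t-1)}e_j)-Ge_j\big\|_{[s]}\Big\},\quad j=1,\dots,p,\tag{2.5}$$
and then
$$\Omega^{(t)}\in\arg\min_{\Omega\in\mathcal C}\big\langle\Omega-(\widetilde\omega_1^{(t)},\dots,\widetilde\omega_p^{(t)})\big\rangle_{1,\alpha},\qquad L^{(t)}=L(\Omega^{(t)}).\tag{2.6}$$
Both minimizations are convex. The estimator is $\widehat\Omega=\Omega^{(T)}$.

The unsquared residual in (2.5) allows $\lambda$ to be chosen without knowing the error of the previous round. This device comes from the square-root lasso (Belloni, Chernozhukov and Wang, 2011) and its extension to general norms (Petersen and Jung, 2020). Iterative updating also underlies the algorithm of Fang et al. (2017), and the use of fresh batches follows Balakrishnan, Wainwright and Yu (2017).

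## 3. Theoretical properties

We assume the following throughout.

**Condition 1.** $Y\sim N(\mu,\Omega_0^{-1})$ with $\mu\in\mathbb R^p$ and $\Omega_0\in\mathcal U$, and $2\le M\le r\sqrt s$.

The upper restriction on $M$ loses nothing, since sparsity and the eigenvalue bound already imply $\|\Omega_0\|_1\le r\sqrt s$. Both of our bounds involve the exponent
$$\alpha(C)=\max\Big\{0,\ \frac{\log(CsM^2/m)}{\log M^2}\Big\}.$$
Changing the constant $C$ changes $\alpha(C)$ by only $O(1/\log M)$. We begin with the upper bound (proved in Supplementary Text S2).

**Theorem 1.** *There are constants $C_0,C_1,C_2$ with the following property. Let $d$ and $p_1,\dots,p_d$ be arbitrary, subject to $m\ge C_0s$. Take $\alpha=\alpha(C_0)$ and $n_0=\lceil C_1s^2\log p\rceil$, and suppose $n\ge2M^{2\alpha}n_0$. Then, with probability at least $1-p^{-2}$,*
$$\frac1p\sum_{j=1}^p\|(\widehat\Omega-\Omega_0)e_j\|_1^2\le C_2^2\,\frac{s^2\log p}{n}\tag{3.1}$$
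*and*
$$\|\widehat\Omega-\Omega_0\|_2\le\|\widehat\Omega-\Omega_0\|_1\le C_2\,s\sqrt{\frac{(dm)^{\alpha}\log p}{n}}.\tag{3.2}$$

Letting $n\to\infty$ shows that $\Omega_0$ is exactly identifiable in $\mathcal U$ when $m\ge C_0s$. If $m\ge C_0sM^2$, then $\alpha=0$ and (3.2) is the usual rate for fully observed data. Between these thresholds, the average error (3.1) depends on $d$ logarithmically, while (3.2) contains a power of $d$. Our main result shows that no method can remove this power (proved in Supplementary Texts S3 and S4).

**Theorem 2.** *There are constants $c_0,c_1\in(0,1)$ with the following property. Suppose $p_1=\dots=p_d=m$, $s\le m\le c_0sM^2$ and $d\ge m$. For $n\ge1$, put*
$$\psi_n=c_1\min\Big\{1,\ \sqrt{\frac{d^{\alpha(c_0)}}{m^4n}}\Big\}.$$
*The following statements hold even if $\mu=0$ is known.*

*(a) For every test of $\omega^0_{12}=0$ against $\omega_{12}^0\ge\psi_nM^2/m$, where $\omega_{12}^0=(\Omega_0)_{12}$, the worst-case type I and type II error probabilities over $\mathcal U$ sum to at least $9/10$.*

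*(b) Every estimator $\check\Omega$ satisfies $\sup_{\Omega_0\in\mathcal U}P(\|\check\Omega-\Omega_0\|_2\ge\psi_n)\ge2/5$.*

The scale $M^2/m$ in (a) is that of the identification error in Proposition 2(a) of Zhang, Fang and Hu (2026). For $m\ge C_0s$, Theorem 1 shows that this error can be removed with enough data. Theorem 2 shows that, below the second threshold, an edge of this size stays undetectable for all $n\le d^{\alpha(c_0)}/m^4$.

To combine the bounds, fix $0<\delta\le c_1$. Let $n^*$ be the smallest $n$ for which some estimator satisfies $\|\check\Omega-\Omega_0\|_2<\delta$ with probability at least $2/3$, for all $\mu$ and all $\Omega_0\in\mathcal U$. The next result is proved in Supplementary Text S5.

**Corollary 1.** *Let $p_1=\dots=p_d=m\ge C_0s$.*

*(a) If $m\ge C_0sM^2$, then $n^*\le C\delta^{-2}s^2\log p$ for every $d$.*

*(b) If $M\to\infty$, $\log m/\log d\to0$ and $\log(m/s)/\log M^2\to\gamma$, then*
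$$n^*=d^{\max\{1-\gamma,\,0\}+o(1)}.$$
*The same formula holds for estimation in $\|\cdot\|_1$, and for testing $\omega_{12}^0=0$ against $\omega_{12}^0\ge\delta M^2/m$ with both error probabilities at most $1/3$.*

*(c) For every $\eta>0$, there are fixed $s$, $M$ and $m\ge C_0s$ such that $n^*\ge p^{1-\eta}$ for all large $d$.*

For example, take $M=r\sqrt s$, so that only the degree and the eigenvalues are restricted. The two thresholds are then $m\asymp s$ and $m\asymp s^2$, and vectors of length $s^{3/2}$ require $d^{1/2+o(1)}$ samples in the regime of part (b). In the setting of part (c), $O(\log p)$ samples make the average column error small, but $p^{1-\eta}$ samples are needed to make every column error small.

## 4. Conclusion

For multiple compositional vectors, identifiability does not imply a logarithmic sample size. Vectors of length a large multiple of $s$ identify the network. To estimate it uniformly from a sample logarithmic in $d$, their length must be of order at least $sM^2$. In between, the sample complexity is a power of $d$, with the exponent given by Corollary 1.

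The results concern Gaussian log-abundances and exact sparsity, and the estimator uses $s$, $M$ and $r$. The two bounds differ by a factor $m^{O(1)}\log p$ in the sample size and by $O(1/\log M)$ in the exponent. They therefore describe studies with many compositions, and we make no claim about numerical performance for small $d$. The lower bound also uses very weak edges far from the edge being tested. Whether a minimum signal condition on every edge restores a logarithmic sample size is not settled here.

## Supplementary Materials

### S1. Proof of Proposition 1

By continuity we may assume $\alpha>0$. Put $\ell=2/\alpha\ge2$, $\Delta=\Omega'-\Omega$ and $\rho_j=\|\Delta e_j\|_1$. Let $\Pi=Q(Q^\top\Omega Q)^{-1}Q^\top\Omega$, and define $\Pi'$ likewise. Since $\Omega^{1/2}\Pi\Omega^{-1/2}$ is an orthogonal projection, $\Pi$ and $I-\Pi$ have spectral norm at most $r$. The same holds for $\Pi'$.

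From $\Pi'\Pi=\Pi$ and $Q^\top\Omega(I-\Pi)=0$ we obtain $\Pi'^\top\Delta(I-\Pi)=L(\Omega')-\Omega'\Pi$. Adding $\Delta\Pi=\Omega'\Pi-L(\Omega)$ gives
$$L(\Omega')-L(\Omega)=\Pi'^\top\Delta+(I-\Pi')^\top\Delta\Pi .$$
Because $\Pi'^\top=\Pi'^\top QQ^\top$, inequality (2.1) yields
$$\|\{L(\Omega')-L(\Omega)\}e_j\|_2\le r\rho_j/\sqrt m+r\|\Delta\Pi e_j\|_2.\tag{S1}$$

Let $w_j=Q^\top\Pi e_j$ and $B=Q^\top\Delta^2Q$, so that $\|\Delta\Pi e_j\|_2^2=w_j^\top Bw_j$. We have $\|w_j\|_2\le rM/\sqrt m$ by (2.1), and $\sum_jw_jw_j^\top=Q^\top\Pi\Pi^\top Q\preceq r^2I$. Jensen's inequality in an eigenbasis of $B$ gives
$$\sum_j\|\Delta\Pi e_j\|_2^\ell\le\sum_j\|w_j\|_2^{\ell-2}w_j^\top B^{\ell/2}w_j\le r^\ell(M/\sqrt m)^{\ell-2}\,\mathrm{tr}(B^{\ell/2}).\tag{S2}$$

By the Cauchy–Schwarz inequality,
$$\Delta^2=\sum_j(\Delta e_j)(\Delta e_j)^\top\preceq\mathrm{diag}(b_1,\dots,b_p),\qquad b_i=\sum_j|\Delta_{ij}|\rho_j .$$
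Hence $B$ is dominated by the diagonal matrix of block averages of the $b_i$. Put $\pi_i=m/p_a$ for $i$ in block $a$, so that $0<\pi_i\le1$ and $\sum_i\pi_i=N$. Monotonicity of eigenvalues, two applications of Jensen's inequality and the symmetry of $\Delta$ give
$$m\,\mathrm{tr}(B^{\ell/2})\le\sum_i\pi_ib_i^{\ell/2}\le\sum_{i,j}\pi_i|\Delta_{ij}|\rho_i^{\ell/2-1}\rho_j^{\ell/2}\le\sum_i\pi_i\rho_i^\ell+\sum_{i,j}\pi_i|\Delta_{ij}|\rho_j^{\ell-1}.$$

Let $\mathcal J$ index the $N$ largest $\rho_j$. Put $\rho_*=\min_{j\in\mathcal J}\rho_j$ and $W=\sum_{j\in\mathcal J}\rho_j^\ell$. The first sum on the right is at most $W$. In the second sum, the terms with $j\in\mathcal J$ contribute at most $W$. The remaining terms contribute at most
$$\rho_*^{\ell-1}\sum_i\pi_i\rho_i\le\rho_*^{\ell-1}\sum_{i\in\mathcal J}\rho_i\le W.$$
Thus $\mathrm{tr}(B^{\ell/2})\le3W/m$. Since $W=N\langle\Delta\rangle_{1,\alpha}^\ell$, inequality (S2) gives
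$$\langle\Delta\Pi\rangle_{2,\alpha}\le\sqrt3\,rM^{1-\alpha}m^{-1/2}\langle\Delta\rangle_{1,\alpha}.$$
Combining this with (S1) proves the proposition. ∎

### S2. Proof of Theorem 1

The first lemma is a version of the recovery argument of Petersen and Jung (2020).

**Lemma 1.** *Suppose $m\ge32s$ and $\|\widehat\Sigma-\Sigma_c\|_{\max}\le1/(64rs)$. For $b\in\mathbb R^p$, let $\widetilde\omega$ minimize $\|\omega\|_1+\lambda\|\widehat\Sigma\omega-b\|_{[s]}$. Then every $s$-sparse $\omega$ satisfies*
$$\|\widetilde\omega-\omega\|_1\le2\lambda\|\widehat\Sigma\omega-b\|_{[s]}.$$

*Proof.* Let $v=\widetilde\omega-\omega$, and let $\eta$ and $\widetilde\eta$ be the residual norms at $\omega$ and $\widetilde\omega$. Optimality and sparsity give
$$\|v\|_1\le2\sqrt s\|v\|_2+\lambda(\eta-\widetilde\eta).\tag{S3}$$
If $\|v\|_1>4\sqrt s\|v\|_2$, the claim follows at once. Otherwise, (2.1) gives
$$v^\top\widehat\Sigma v\ge\frac1r\Big(\|v\|_2^2-\frac{\|v\|_1^2}m\Big)-\frac{\|v\|_1^2}{64rs}\ge\frac{\|v\|_2^2}{4r}.$$
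Separating the $s$ largest entries of $\widehat\Sigma v$ from the others, we also have
$$v^\top\widehat\Sigma v\le(\|v\|_2+\|v\|_1/\sqrt s)\|\widehat\Sigma v\|_{[s]}\le5\|v\|_2(\eta+\widetilde\eta).$$
Therefore $2\sqrt s\|v\|_2\le\lambda(\eta+\widetilde\eta)$, and (S3) gives the claim. ∎

Take $C_0=(960r^4)^2$. Then $0\le\alpha\le1$, and the definition of $\alpha$ gives
$$480r^4M^{1-\alpha}\sqrt{s/m}\le1/2.\tag{S4}$$

Let $z_{t,j}=(\Omega_0-L^{(t-1)})e_j$. This vector is independent of batch $t$. Its norm is at most $r$, because $\Omega_0$ and $L^{(t-1)}$ both lie between $0$ and $rI$. For fixed $u,v$ of norm at most $r$ and $0<x\le n_t$, Bernstein's inequality gives
$$P\big\{|u^\top(\widehat\Sigma_t-\Sigma_c)v|>C\sqrt{x/n_t}\big\}\le2e^{-x}.$$
Apply it conditionally on the earlier batches, with $x_t=8\min(t,T+1-t)\log p$. Note that $x_t/n_t\le8\log p/n_0$. Outside an event of probability at most $\sum_t4p^2e^{-x_t}\le p^{-2}$, we have, for all $t$ and $j$,
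$$\max\big\{\|\widehat\Sigma_t-\Sigma_c\|_{\max},\ \|(\widehat\Sigma_t-\Sigma_c)z_{t,j}\|_\infty\big\}\le C\sqrt{x_t/n_t}.$$
For $C_1$ large enough, Lemma 1 then applies in every round.

By (2.2), $\Sigma_cz_{t,j}-Ge_j=\Sigma_c\{L(\Omega_0)-L^{(t-1)}\}e_j$. Lemma 1 with $\omega=\Omega_0e_j$ therefore gives
$$\|\widetilde\omega_j^{(t)}-\Omega_0e_j\|_1\le80r^2\sqrt s\,\|\{L(\Omega_0)-L^{(t-1)}\}e_j\|_2+Cs\sqrt{x_t/n_t}.$$
Since $\Omega_0\in\mathcal C$, the projection (2.6) at most doubles the error in the norm $\langle\cdot\rangle_{1,\alpha}$. Write $\mathcal E_t=\langle\Omega^{(t)}-\Omega_0\rangle_{1,\alpha}$. Proposition 1 and (S4) yield
$$\mathcal E_t\le\tfrac12\mathcal E_{t-1}+Cs\sqrt{x_t/n_t},\qquad t\ge2.$$
For $t=1$, write $L(\Omega_0)=\Pi^\top QQ^\top\Omega_0$, with $\Pi$ formed from $\Omega_0$ as in Text S1. This shows $\|L(\Omega_0)e_j\|_2\le rM/\sqrt m$, so (S4) gives $\mathcal E_1\le M^\alpha+Cs\sqrt{x_1/n_1}$.

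As $n_t\ge2^{t-T-2}n$, it follows that
$$\mathcal E_T\le\frac{4M^\alpha n_0}n+Cs\sqrt{\frac{\log p}n}\sum_{i\ge0}2^{-i/2}\sqrt{i+1}\le C_2s\sqrt{\frac{\log p}n}.$$
The last step uses $n\ge2M^{2\alpha}n_0$. Now (2.4) and the symmetry of $\widehat\Omega-\Omega_0$ give (3.1) and (3.2). ∎

### S3. Two lemmas for the lower bound

Write $q=\mathbf 1_m/\sqrt m$. The next two lemmas show that random sparse matrices can imitate a small multiple of the dense matrix $qq^\top$. Moment matching by duality follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The use of polynomials over a finite field to obtain limited independence goes back to Joffe (1974).

**Lemma 2.** *Let $1\le K\le m$ be an integer and let $\vartheta\in\mathbb R$. There are random symmetric $m\times m$ matrices $S^0$ and $S^1$ such that:*

*(a) $S^0q=0$, and each of $S^0,S^1$ has at most $K$ nonzero off-diagonal entries per column;*

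*(b) $\|S^0\|_1$, $\|S^0+\vartheta qq^\top\|_1$ and $\|S^1\|_1$ are at most $5K^3|\vartheta|$;*

*(c) the entries of $S^0+\vartheta qq^\top$ and of $S^1$ have the same joint moments up to degree $K$.*

*Proof.* We may assume $\vartheta\ne0$. Let $t=\vartheta/m$ and $\tau=K^2|\vartheta|$, and let $g\in(m,2m]$ be a power of 2. On polynomials of degree at most $K$, consider the functional $\Lambda f=(g-1)\{f(t)-f(0)\}$. Markov's inequality on $[-\tau,\tau]$ states that $\|f'\|_\infty\le K^2\|f\|_\infty/\tau$. Hence $|\Lambda f|\le2\|f\|_\infty$.

By the Hahn–Banach and Riesz theorems, $\Lambda$ is represented by a signed measure on $[-\tau,\tau]$ of total variation norm at most 2. Its total mass is $\Lambda1=0$, so it is a difference $\nu_1-\nu_0$ of probability measures. Thus, for $\deg f\le K$,
$$(1-g^{-1})f(t)+g^{-1}\!\int f\,d\nu_0=(1-g^{-1})f(0)+g^{-1}\!\int f\,d\nu_1.\tag{S5}$$

Fix $m$ distinct points in the field with $g$ elements. Draw a uniformly random monic polynomial of degree $K$ over this field, and let $\chi_i$ indicate that it vanishes at the $i$th point. Any $K$ of the $\chi_i$ are independent Bernoulli$(1/g)$ variables, and $\sum_i\chi_i\le K$ always.

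Independently draw $Z_i^0\sim\nu_0$ and $Z_i^1\sim\nu_1$, and set $\xi_i^0=\chi_i(Z_i^0-t)$ and $\xi_i^1=\chi_iZ_i^1$. By (S5) and $K$-wise independence, the vectors $(\xi_i^0+t)_i$ and $(\xi_i^1)_i$ have the same joint moments up to degree $K$.

Let $P_i$ be the symmetric permutation matrix of the map $x\mapsto i-x\pmod m$, so that $\sum_iP_i=mqq^\top$. Define
$$S^0=\sum_i\xi_i^0(P_i-I),\qquad S^1=\vartheta I+\sum_i\xi_i^1(P_i-I).$$
Then $S^0+\vartheta qq^\top=\vartheta I+\sum_i(\xi_i^0+t)(P_i-I)$, which proves (c). Each defining sum has at most $K$ nonzero coefficients, all bounded by $2\tau$. This proves (a) and (b). ∎

**Lemma 3.** *Let $\Omega\succeq r^{-1}I$ and $0<\kappa\le1/2$. Let $S,S'$ be random symmetric matrices with Frobenius norm at most $\kappa/(2r\sqrt n)$ and with the same moments up to degree $K$. Then the mixtures $E\,N(0,(\Omega+S)^{-1})^{\otimes n}$ and $E\,N(0,(\Omega+S')^{-1})^{\otimes n}$ are at total variation distance at most $3\kappa^{K+1}$.*

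*Proof.* Fix $S$, and let $\sigma_j$ be the eigenvalues of $\Omega^{-1/2}S\Omega^{-1/2}$. Then $\sum_j\sigma_j^2\le\kappa^2/(4n)$. For complex $z$ with $|z|\le1/\kappa$, we have $|z\sigma_j|\le1/2$, so
$$\mathcal L(z)=\prod_j(1+z\sigma_j)^{n/2}\exp\Big(-\frac z2\sum_{i=1}^nY_i^\top SY_i\Big)$$
is analytic in $z$. The value $\mathcal L(1)$ is the likelihood ratio with respect to $N(0,\Omega^{-1})^{\otimes n}$. Under that law,
$$E|\mathcal L(z)|=\prod_j\Big(\frac{|1+z\sigma_j|}{1+\sigma_j\,\mathrm{Re}\,z}\Big)^{n/2}\le\prod_j(1+4|z|^2\sigma_j^2)^{n/4}\le e^{1/4}.$$
By Cauchy's formula, the coefficient of $z^i$ has $L^1$-norm at most $e^{1/4}\kappa^i$. Since $\prod_j(1+z\sigma_j)=\det(I+z\Omega^{-1}S)$, this coefficient is a homogeneous polynomial of degree $i$ in $S$. The terms with $i\le K$ therefore cancel between the two mixtures. The distance is at most $e^{1/4}\sum_{i>K}\kappa^i\le3\kappa^{K+1}$. ∎

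### S4. Proof of Theorem 2

We arrange compositions in a tree and add an edge at the root. We then cancel its effect on $\Omega_c$ exactly, using perturbations that shrink geometrically down the tree. Only the perturbations at the leaves are dense, and Lemma 2 replaces them by sparse ones.

**Step 1: Parameters.** Set
$$\varepsilon=\frac{1-1/r}4,\quad k=\Big\lfloor\frac{M^2}{8r^2}\Big\rfloor,\quad h=\Big\lfloor\frac{sk}{24m}\Big\rfloor,\quad K=\lceil\log k\rceil,\quad A=\frac{\varepsilon^4\sqrt h}4.$$
Condition 1 gives $k\le s/8\le m/8$. The hypotheses give $M^2\ge sM^2/m\ge1/c_0$. For $c_0$ small enough, we therefore have $M\ge4$, $k\ge M^2/(16r^2)$, $k\ge h\ge\max\{3,sk/(48m)\}$, and
$$(A/e)^2\ge c_0sM^2/m=M^{2\alpha(c_0)}\ge k^{\alpha(c_0)}\ge1.\tag{S6}$$

Marcus, Spielman and Srivastava (2018, Theorem 1.1) show that, for every $k$ and every $h\ge3$, some sum $B$ of $h$ permutation matrices of order $k$ has spectral norm at most $2\sqrt{h-1}$ on $\mathbf 1_k^\perp$. Put $H=(B+B^\top)/(2h)$. This matrix has nonnegative entries, at most $2h$ of them nonzero in each column. It has orthonormal eigenvectors $v_0=\mathbf 1_k/\sqrt k,v_1,\dots,v_{k-1}$. The eigenvalue of $v_0$ is 1, and the others are at most $2/\sqrt h$ in absolute value.

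Define
$$J=I_m\otimes\mathbf 1_k^\top/\sqrt k\in\mathbb R^{m\times km},\qquad F=J(I_k\otimes q)\in\mathbb R^{m\times k}.$$
To describe $F$, cut $\{1,\dots,km\}$ into consecutive intervals of length $k$, and separately into consecutive intervals of length $m$. Then $\sqrt{km}\,F_{xi}$ is the size of the intersection of the $x$th interval of the first kind with the $i$th interval of the second kind. So $F$ has at most 2 nonzero entries per row and at most $m/k+2\le3m/k$ per column. Moreover,
$$\|J\|_2=1,\quad J^\top q=v_0\otimes q,\quad Fv_0=q,\quad F^\top q=v_0,\quad(FF^\top)_{12}=k/m,\tag{S7}$$
where the last identity uses $2k\le m$.

The matrices $FF^\top$ and $FHF^\top$ are symmetric, with nonnegative entries and unit row sums. Their $\ell_1$-norms and spectral norms thus equal 1. Each has at most $12hm/k\le s/2$ nonzero entries per column.

**Step 2: A tree of compositions.** Take the complete $(k-1)$-ary tree of depth $D=\lfloor\log(d/2)/\log k\rfloor\ge1$. Call its root $o$, and write $aj$, $1\le j<k$, for the children of an internal vertex $a$. Assign one block to every vertex, with the first block at the root. Assign $k$ auxiliary blocks to every internal vertex. This uses at most $2k^D\le d$ blocks.

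For $x\in\mathbb R^p$, let $x_a\in\mathbb R^m$ be its part in the block of $a$. Let $x_a'\in\mathbb R^{km}$ be its part in the auxiliary blocks of $a$. Define a symmetric matrix $\Omega^\circ$ by
$$x^\top\Omega^\circ x=\|x\|_2^2+\sum_{a\text{ internal}}\Big\{\varepsilon^2\|x_a\|_2^2+2\varepsilon x_a^\top Jx_a'+2\varepsilon\sum_{j=1}^{k-1}x_a'^\top(v_j\otimes x_{aj})\Big\}.$$
Each of the two families of cross terms is a direct sum of matrices of spectral norm $\varepsilon$. Hence $\|\Omega^\circ-I\|_2\le3\varepsilon$. Each column of $\Omega^\circ$ has at most $1+2k\le s/2$ nonzero entries and $\ell_1$-norm at most $1+\varepsilon^2+2\varepsilon\sqrt k\le M-\varepsilon$.

It follows that $\Omega^\circ+S\in\mathcal C$ whenever $S$ is symmetric and $\|S\|_1\le\varepsilon$. If $S$ also has at most $s/2$ nonzero off-diagonal entries per column, then $\Omega^\circ+S\in\mathcal U$.

**Step 3: A perturbation that leaves $\Omega_c$ unchanged.** Put $H_o=I_k$, and put $H_a=H$ at the other internal vertices. Let $\lambda_{a,j}$ be the eigenvalue of $H_a$ on $v_j$, and let $\beta=1-\varepsilon^2$. Given $\theta_o=\theta\in[0,\varepsilon^8/4]$, define recursively
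$$\frac1{\beta+\theta_{aj}}=\frac1\beta+\frac{\theta_a\lambda_{a,j}}{\varepsilon^4}.\tag{S8}$$
With $z=\theta_a\lambda_{a,j}/\varepsilon^4$, this reads $\theta_{aj}=-\beta^2z/(1+\beta z)$. So $|\theta_{aj}|\le2|z|$ when $|z|\le1/2$. By induction, the recursion is well defined, and every vertex $a$ at depth $i\ge1$ satisfies
$$|\theta_a|\le2\theta\varepsilon^{-4}A^{1-i}\le\varepsilon^4/2.\tag{S9}$$

Let $\Theta$ be block diagonal. Its block is $\theta_aFH_aF^\top$ at an internal vertex $a$, is $\theta_bqq^\top$ at a leaf $b$, and is zero elsewhere. Let $S$ be any symmetric matrix with $SQ=0$ such that $\Omega^\circ+S$ and $\Omega^\circ+S+\Theta$ are positive definite. We claim that these two matrices have the same $\Omega_c$.

To apply (2.3), write $y=Gx$ and decompose
$$x_a=y_a+u_aq,\qquad x_a'=y_a'+\sum_{j=0}^{k-1}w_{a,j}\,v_j\otimes q.$$
The minimization is over the variables $u_a$ and $w_{a,j}$. The means of unused blocks are minimized at zero and may be ignored. Put $\zeta_{a,j}=y_a^\top Fv_j$. By (S7), $\zeta_{a,0}=0$ and
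$$\begin{aligned}
x_a^\top Jx_a'&=y_a^\top Jy_a'+u_aw_{a,0}+\sum_{j\ge1}\zeta_{a,j}w_{a,j},\\
x_a'^\top(v_j\otimes x_{aj})&=y_a'^\top(v_j\otimes y_{aj})+w_{a,j}u_{aj},\\
x_a^\top FH_aF^\top x_a&=u_a^2+\sum_{j\ge1}\lambda_{a,j}\zeta_{a,j}^2 .
\end{aligned}$$
Also $x^\top Sx=y^\top Sy$. Hence there is a function $\Phi(y)$, not depending on $\theta$, such that
$$\begin{aligned}
x^\top(\Omega^\circ+S+\Theta)x={}&\Phi(y)+(1+\theta)u_o^2+\sum_{a\text{ internal}}(w_{a,0}+\varepsilon u_a)^2\\
&+\sum_{a\text{ internal}}\sum_{j\ge1}\big\{\theta_a\lambda_{a,j}\zeta_{a,j}^2+2\varepsilon\zeta_{a,j}w_{a,j}+w_{a,j}^2+2\varepsilon w_{a,j}u_{aj}+(1+\theta_{aj})u_{aj}^2\big\}.
\end{aligned}$$

Minimizing over the $w_{a,0}$ and then over $u_o$ removes the squares in the first line. Each expression in braces now has its own pair of free variables $(w_{a,j},u_{aj})$. Its minimum over this pair is
$$\Big(\theta_a\lambda_{a,j}-\varepsilon^2-\frac{\varepsilon^4}{\beta+\theta_{aj}}\Big)\zeta_{a,j}^2=-\Big(\varepsilon^2+\frac{\varepsilon^4}\beta\Big)\zeta_{a,j}^2,$$
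by (S8). This does not depend on $\theta$. Since $\theta=0$ gives $\Theta=0$, the claim follows.

**Step 4: Two priors on $\mathcal U$.** Take $\theta=16r^2\psi_n$ and $\kappa=e^{-D}/30$. Since $k^{D-1}\ge d/(2k^2)$ and $\alpha(c_0)\le1$, inequality (S6) gives
$$(A/e)^{2(D-1)}\ge d^{\alpha(c_0)}/(2k^2).$$
Also $k^2K^6\le Cm^3$. Together with (S9), these bounds show that every leaf $b$ satisfies
$$5K^3|\theta_b|\le Cc_1e^{-D}/\sqrt{mn}.$$
We may thus choose $c_1$ so small that $\theta\le\varepsilon^8/4$ and
$$5K^3|\theta_b|\le\min\Big\{\varepsilon,\ \frac\kappa{2r\sqrt{mn}}\Big\}.\tag{S10}$$

Independently for each leaf $b$, draw $S_b^0,S_b^1$ from Lemma 2 with $\vartheta=\theta_b$. Let $S$ be block diagonal, with the $S_b^0$ on the leaf blocks and zeros elsewhere. Then $SQ=0$. Define
$$\Omega_{\rm null}=\Omega^\circ+S,\qquad\Omega_{\rm mid}=\Omega^\circ+S+\Theta.$$
Obtain $\Omega_{\rm alt}$ from $\Omega_{\rm mid}$ by replacing $S_b^0+\theta_bqq^\top$ with $S_b^1$ at every leaf. By Steps 1 and 2, Lemma 2 and (S10), all three matrices lie in $\mathcal C$. Both $\Omega_{\rm null}$ and $\Omega_{\rm alt}$ always lie in $\mathcal U$.

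Take $\mu=0$. By Step 3, $\Omega_{\rm null}$ and $\Omega_{\rm mid}$ give the same distribution of compositional data. Pass from $\Omega_{\rm mid}$ to $\Omega_{\rm alt}$ one leaf at a time, conditioning on the matrices at the other leaves. With the perturbation at the current leaf removed, the matrix still lies in $\mathcal C$. An $m\times m$ matrix has Frobenius norm at most $\sqrt m$ times its $\ell_1$-norm, so (S10) allows us to apply Lemma 3.

Each replacement thus changes the mixture law of the latent sample by at most $3\kappa^{K+1}$ in total variation. The same bound holds for the compositional sample, which is a function of the latent one. There are at most $k^D\le e^{KD}$ leaves. The mixture laws of the data under $\Omega_{\rm null}$ and $\Omega_{\rm alt}$ are therefore at distance at most
$$3e^{KD}\kappa^{K+1}\le1/10.$$

**Step 5: Testing and estimation.** The root block of $\Omega_{\rm null}$ is always $(1+\varepsilon^2)I_m$. The root block of $\Omega_{\rm alt}$ is always $(1+\varepsilon^2)I_m+\theta FF^\top$. By (S7), their $(1,2)$ entries are $0$ and $\theta k/m\ge\psi_nM^2/m$. Every test between the two mixtures has error probabilities summing to at least $9/10$, which proves (a).

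The two root blocks differ by $\theta>2\psi_n$ in spectral norm. Given an estimator violating (b), choose whichever root block is nearer to the estimated one. This test has error sum less than $4/5$, a contradiction. ∎

### S5. Proof of Corollary 1

Since $M^2\le r^2s\le m$, Theorem 1 gives
$$n^*\le C\delta^{-2}(dm)^{\alpha(C_0)}s^2\log p.$$
This proves (a). When $m\le c_0sM^2$ and $d\ge m$, Theorem 2 gives
$$n^*\ge d^{\alpha(c_0)}/m^4.$$
Both bounds also hold for estimation in $\|\cdot\|_1$. For the lower bound, symmetrize the root block of the estimator if needed, or simply repeat Step 5 in $\|\cdot\|_1$, in which the two root blocks also differ by $\theta$. For the edge test, the lower bound is Theorem 2(a). The upper bound follows by thresholding $\widehat\Omega_{12}$, with $\delta$ replaced by $\delta M^2/(2m)$.

Under the assumptions of (b), $\alpha(C_0)$ and $\alpha(c_0)$ both tend to $\max\{1-\gamma,0\}$, and all the other factors are $d^{o(1)}$. If $\gamma<1$, the hypotheses of Theorem 2 eventually hold. If $\gamma\ge1$, the bound $n^*\ge1$ suffices. This proves (b).

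For (c), take an integer $M$, and set $s=M^2$ and $m=\lceil C_0s\rceil$. Then $\alpha(c_0)\to1$ as $M\to\infty$. Fix $M$ with $\alpha(c_0)>\max\{1-\eta,0\}$, and let $d=p/m\to\infty$ in the lower bound. ∎
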